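\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\op}{\operatorname{op}}
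\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Rigidity of summary statistics]{Rigidity of summary statistics for high-dimensional SGD:\\ Gaussian mixtures and overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the data distributions for which online stochastic gradient descent (SGD) has finite-dimensional effective dynamics in high dimensions. We consider subgaussian data, networks with finitely many first-layer units, and step-sizes at or below the critical scaling. Suppose that at each width, for a non-meagre set of smooth losses, the limiting loss curve is governed by an ODE for finitely many summary statistics. These statistics may depend on the loss and need not be continuous. We prove that, along subsequences, all finite-dimensional projections of the data are then asymptotically those of a Gaussian mixture whose means span a space of bounded dimension and whose covariances generate an algebra of bounded dimension. Conversely, for such data, finitely many linear and quadratic overlaps close for all of these losses at once. Thus Gaussian equivalence, the standard hypothesis of this theory, is also a necessary condition for it. It remains necessary when only a restricted class of initializations is allowed, such as the delocalized ones.
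\end{abstract}

\maketitle

\part{Introduction and main results}

\section{Introduction}

Stochastic gradient descent \cite{RM51} is usually run with so many parameters that its trajectory can only be followed through a few observables. Much of its high-dimensional theory rests on the fact that, in certain models, a few well-chosen observables evolve autonomously.

This idea comes from statistical physics. Saad and Solla \cite{SS95} and Biehl and Schwarze \cite{BS95} found that, for two-layer networks with Gaussian inputs, the overlaps between weight vectors solve a closed system of ODEs. These equations were later proved and extended in \cite{Goldt19,RGKZ21,Veiga22}. Ben Arous, Gheissari and Jagannath \cite{BGJ} then gave a general limit theorem which mentions neither Gaussian data nor overlaps. It applies to any finite family of sufficiently regular \emph{summary statistics} whose evolution equations asymptotically close. For unstructured problems, they suggested starting from a statistic of interest, such as the population loss, and adding further statistics until the family closes.

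For networks of finite width, the finite families that have been found in this way are, to our knowledge, all of one kind. The statistics are linear or quadratic in the first-layer weights. The data is a Gaussian mixture or a Gaussian multi-index model, possibly with a covariance having finitely many eigenvalues \cite{YO19}, or it behaves like one along the trajectory \cite{GJ25}. For general covariances, the known descriptions use infinitely many statistics, such as spectral densities or resolvents \cite{Goldt20,CPPS24}. This leaves the scope of the theory undetermined. There might be essentially non-Gaussian data with exact low-dimensional descriptions of their own, in terms of higher cumulants or of statistics that nobody has thought of.

We show in Theorem~\ref{thm:main} that, among subgaussian distributions, there are none. Suppose that at each width a non-meagre set of losses admits finitely many summary statistics. Then the data is asymptotically a Gaussian mixture in all of its finite-dimensional projections. The means of this mixture span a space of bounded dimension, and its covariances generate a matrix algebra of bounded dimension. Conversely, these conditions make the overlaps close for every loss, including at the critical step-size. The converse is essentially known when the data is exactly Gaussian, and the main content of the theorem is the necessity. We are not aware of an earlier necessary condition for closure which allows arbitrary statistics.

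The closest analogues lie in other fields. The Pitman--Koopman--Darmois theorem says that, under regularity conditions, only exponential families have sufficient statistics of fixed dimension \cite{Koo36}. In nonlinear filtering, Ocone showed that the functions in a finite-dimensional estimation algebra are polynomials of degree at most two \cite{Oco81}. If the law of a projection $\ip xX$ depends only on $|x|$, then Schoenberg's theorem gives a Gaussian scale mixture in infinite dimensions \cite{Sch38}. In our problem no symmetry is given and the statistics are unknown. The conclusion also concerns all projections, whereas the results of \cite{DF84} concern typical ones.

We illustrate the theorem on Gaussian classification in Section~\ref{sec:gauss}. There we find that two classes can obstruct closure even when each covariance has only two eigenvalues. In Section~\ref{sec:iso} we turn to isotropic data, where the obstruction cannot be seen in the covariance.

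Our theorem is about classes of losses. It does not decide whether one prescribed loss admits summary statistics, and the width at which closure first fails may depend on the data. We do not treat heavy-tailed data.

\section{Main result}

Let $Y_1,Y_2,\dots$ be i.i.d.\ copies of $Y=(y,X)\in\R^d\times\R^N$, with law $P_N$. The label dimension $d\ge0$ is fixed and $N\to\infty$. Our only standing assumption on the data is that, for a constant $C_0$,
\begin{equation}\label{eq:subg}
\E\exp\big(\ip vY^2/C_0\big)\le2\qquad\text{for all $N$ and all unit vectors $v$}.
\end{equation}
The parameters are $\theta=(a,W)\in\R^p\times\R^{K\times N}$, where $p$ and $K$ are fixed. The loss and the population loss are
\[
L(\theta,Y)=\ell(a,y,WX),\qquad \Phi_N(\theta)=\E L(\theta,Y).
\]
Thus $W$ is the first layer of a network of width $K$, and $a$ collects the biases and all later layers. We call $\ell$ \emph{tempered} if it is smooth and each of its derivatives grows at most polynomially. Let $\cL_{p,K}$ be the Fr\'echet space of those $\ell$ which are bounded together with each of their derivatives. Online SGD is the recursion
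\[
\theta_n=\theta_{n-1}-\delta\nabla L(\theta_{n-1},Y_n),\qquad \delta=\delta_N,\qquad N\delta_N\to c\in[0,\infty).
\]
In the language of \cite{BGJ}, the step-size is critical if $c>0$ and sub-critical if $c=0$.

We need two definitions. The first records what a finite-dimensional limit theorem says about the loss curve.

\begin{defn}\label{def:summary}
A loss $\ell$ \textbf{admits $k$ summary statistics} if there are maps $\bu_N:\R^p\times\R^{K\times N}\to\R^k$, bounded on each ball uniformly in $N$, and locally Lipschitz maps $\bh:\R^k\to\R^k$ and $\phi:\R^k\to\R$, with the following property. If the initializations $\theta_0=\theta_0^N$ are deterministic and bounded, and $\bu_N(\theta_0)\to\bu_0$ along a subsequence, then along that subsequence
\[
\Phi_N(\theta_{\lfloor t/\delta\rfloor})\to\phi(\bu_t)\quad\text{in probability},\qquad\text{where}\quad d\bu_t=\bh(\bu_t)\,dt,
\]
for every $t$ before the explosion time of this ODE. The loss \textbf{admits summary statistics} if this holds for some finite $k$.
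\end{defn}

By \cite[Theorem 2.3]{BGJ}, this is the case whenever $\Phi_N$ belongs to an asymptotically closable family that is bounded on balls and has zero effective volatility. Definition~\ref{def:summary} asks for less, since $\bu_N$ need not be continuous.

The second definition describes the data that will turn out to be possible.

\begin{defn}\label{def:type}
A \textbf{Gaussian mixture of complexity $s$} is the law of $(y,m+\Sigma^{1/2}g)$, where $g\sim\cN(0,I_N)$ is independent of the random triple $(y,m,\Sigma)$, and
\begin{enumerate}
\item $m$ lies in a deterministic subspace of $\R^N$ of dimension at most $s$;
\item $\Sigma\succeq0$ lies in a deterministic matrix algebra $\bA_N$ of dimension at most $s$, which contains $I$ and is closed under transposition;
\item $\|\Sigma\|_{\op}\le s$ and $\E\exp((|y|^2+|m|^2)/s)\le2$.
\end{enumerate}
The sequence $(P_N)$ is \textbf{of finite type} if there are Gaussian mixtures $Q_N$ of bounded complexity such that the bounded-Lipschitz distance between the laws of $\ip vY$ under $P_N$ and under $Q_N$ tends to zero, uniformly over unit vectors $v$.
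\end{defn}

The mixing law may be continuous, so Gaussian multi-index models are included. We may enlarge the subspace in (1) to be $\bA_N$-invariant, and its dimension stays bounded. Given bases $(\mu_i)$ of this subspace and $(A_\alpha)$ of $\bA_N$, the \emph{overlaps} are
\begin{equation}\label{eq:overlaps}
\bu_N(\theta)=\big(a,\ (W\mu_i)_i,\ (WA_\alpha W^T)_\alpha\big).
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{eq:subg}, and let $N\delta_N\to c\in[0,\infty)$.
\begin{enumerate}
\item Suppose that, for all $p$ and $K$, the losses that admit summary statistics form a non-meagre subset of $\cL_{p,K}$. Then every subsequence of $(P_N)$ has a further subsequence which is of finite type.
\item Suppose that $(P_N)$ is of finite type. Then every subsequence has a further subsequence along which, in suitable bases, the following holds. For all $p$, $K$ and all tempered losses, the overlaps \eqref{eq:overlaps} are asymptotically closable in the sense of \cite{BGJ}, and are summary statistics in the sense of Definition~\ref{def:summary}.
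\end{enumerate}
\end{thm}

Up to subsequences, there is therefore a dichotomy. Either overlaps close for every loss, or there are $p,K$ for which a generic loss admits no finite family of summary statistics of any kind. The alternative that holds does not depend on $c$. The theorem is proved in Section~\ref{sec:proof-main}.

\begin{rem}
Some quantifier over losses is needed in (1). For least squares regression with isotropic inputs and $c=0$, the excess risk solves a linear ODE whatever the higher moments of the data may be. Theorem~\ref{thm:main} says that such cases are exceptional. Some regularity of $\bh$ and $\phi$ is also needed for the number $k$ to have meaning, since a single real number can encode a whole curve.
\end{rem}

\subsection{Restricted initializations}

Definition~\ref{def:summary} asks for a description that is valid from every bounded initialization. Universality results typically ask for less. For instance, the Gaussian limit for product measures in \cite{GJ25} requires delocalized initializations. We next show that Gaussian equivalence is necessary in such settings too, on the directions that are allowed.

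\begin{defn}
An \textbf{invariant class} is a set $\cD$ of bounded sequences $x=(x_N)$, $x_N\in\R^N$, with two properties. It is closed under linear combinations with bounded, $N$-dependent coefficients. And for all $x^1,\dots,x^n\in\cD$ and every polynomial $\varphi$, it contains the sequence
\[
\E\big[\varphi(y,\ip{x^1_N}X,\dots,\ip{x^n_N}X)\,X\big].
\]
A loss admits summary statistics \textbf{on $\cD$} if Definition~\ref{def:summary} holds for those initializations in which every row of $W$ belongs to $\cD$.
\end{defn}

The second property says that population gradients do not leave the class. Since $\cD$ need not be separable, we use an ultrafilter in place of a subsequence.

\begin{thm}\label{thm:class}
Let $\cD$ be an invariant class and $\cU$ a non-principal ultrafilter on $\mathbb N$. Suppose that, for all $p$ and $K$, a non-meagre set of losses in $\cL_{p,K}$ admits summary statistics on $\cD$. Then there are finitely many bounded sequences of vectors $\mu_j$ and of symmetric matrices $B_\alpha$, and random variables $y_*,\xi_j,V_\alpha$ not depending on $N$, such that for all $\tau\in\R^d$ and $x\in\cD$,
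\begin{equation}\label{eq:class}
\lim_{\cU}\E\, e^{i\ip\tau y+i\ip{x_N}X}
=\E\exp\Big(i\ip\tau{y_*}+i\sum_j\xi_j\lim_\cU\ip{\mu_j}{x_N}-\frac12\sum_\alpha V_\alpha\lim_\cU\ip{B_\alpha x_N}{x_N}\Big).
\end{equation}
The $V_\alpha$ are bounded, and the last sum is almost surely non-negative.
\end{thm}

\subsection{A structure theorem in infinite dimensions}\label{sec:structure}

Both necessity statements come from a result about linear processes, in which SGD no longer appears.

We say that a family of differentiable functions on a vector space has \emph{rank at most $k$} if, at every point, their differentials span a space of dimension at most $k$. Let $H$ be a real Hilbert space, and let $Z:H\to L^2(\Omega)$ be a linear map such that $\E\exp(Z(x)^2/C_0)\le2$ for $|x|\le1$. For $w=(w_1,\dots,w_n)\in H^n$, let $\cM_w$ be the space of functions
\[
x\mapsto\E\,\varphi\big(Z(x),Z(w_1),\dots,Z(w_n)\big),\qquad\varphi\text{ a polynomial}.
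\]
Write $D_\Phi f=\ip{\nabla\Phi}{\nabla f}$. Let $\cF_w$ be the span of all functions $D_{\Phi_1}\cdots D_{\Phi_j}\Phi_0$ with $j\ge0$ and $\Phi_0,\dots,\Phi_j\in\cM_w$.

\begin{thm}\label{thm:structure}
Suppose that $\cF_w$ has finite rank for every finite tuple $w$. Then there exist
\begin{enumerate}
\item a finite-dimensional subspace $H_0\subset H$, with orthogonal projection $\Pi$;
\item bounded self-adjoint operators $B_1,\dots,B_s$ which vanish on $H_0$ and generate a finite-dimensional algebra;
\item bounded random variables $V_1,\dots,V_s$ with $\Sigma:=\sum_\alpha V_\alpha B_\alpha\succeq0$ almost surely,
\end{enumerate}
such that
\[
\E\, e^{iZ(x)}=\E\exp\big(iZ(\Pi x)-\tfrac12\ip{\Sigma x}x\big)\qquad\text{for all }x\in H.
\]
One can take $H_0$ to contain any given finite set. Moreover, there are polynomials $\varphi_\alpha$ in finitely many values of $Z$ such that $\ip{B_\alpha x}x=\E[\varphi_\alpha Z(x-\Pi x)^2]$.
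\end{thm}

The argument has three steps.

First, a dimension count bounds the rank of the time derivatives of the loss curve. We then use one parameter as a clock, so that a single loss can steer a neuron along any sequence of gradient fields and record any observable on the way. This gives the hypothesis of Theorem~\ref{thm:structure}.

Second, we study $Z$ along weakly null sequences. Sums of widely spaced terms are asymptotically conditionally independent, so their laws see each conditional cumulant through a separate power sum. Finite rank permits only finitely many non-zero cumulants, which forces a Gaussian. An implicit function argument then confines the conditional variances to a finite-dimensional space.

Third, what weakly null sequences do not see is compact. Closure under gradients makes the relevant operators algebraic, and so the compact part has finite rank.

\part{Examples}

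We now apply these results to some standard data models. The proofs are in Section~\ref{sec:proof-examples}.

\section{Gaussian classes with general covariances}\label{sec:gauss}

\subsection{Model and background}
Let $y$ take finitely many fixed values, each with a fixed positive probability. Given $y$, let $X\sim\cN(m_y,\Sigma_y)$, where $|m_y|$ and $\|\Sigma_y\|_{\op}$ are bounded. The classification examples of \cite{BGJ} are built from components with scalar covariance. For general covariances, the known limits are infinite-dimensional \cite{Goldt20,CPPS24}. One may ask whether this can be avoided by a better choice of statistics.

\subsection{Analysis}

\begin{prop}\label{prop:gauss}
This model is of finite type if and only if all the $\Sigma_y$ are within $o(1)$, in operator norm, of a common matrix algebra which has bounded dimension and is closed under transposition.
\end{prop}

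In particular, the spectrum of every symmetric polynomial in the $\Sigma_y$ must lie within $o(1)$ of a set of bounded size. This fails for a Marchenko--Pastur spectrum and for a power law $\lambda_j=j^{-\gamma}$. In those cases, for suitable $p$ and $K$, a generic loss admits no summary statistics.

The condition involves the covariances jointly. Take two classes with covariances $I+\Pi_1$ and $I+\Pi_2$, where $\Pi_1,\Pi_2$ are orthogonal projections. Each class alone is of finite type. For the pair to be so, the spectrum of $\Pi_1\Pi_2\Pi_1$ must cluster at finitely many points. For independent uniformly random subspaces of dimension $\lfloor N/2\rfloor$, its limit has a continuous part \cite{Wac80}, and closure fails. On the other hand, commutativity is not required. Covariances of the form $S_y\otimes I$, with $S_y$ of fixed size, are always of finite type.

\section{Isotropic non-Gaussian data}\label{sec:iso}

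\subsection{Model and background}
We now take $d=0$, $\E X=0$ and $\E XX^T=I$. Finite type is a property of projections only, so it does not require $P_N$ to be close to a Gaussian mixture in total variation. For example, it holds for $X=\sqrt n\,O\in\R^{n^2}$ with $O$ Haar distributed on the orthogonal group \cite{DDN03}. We consider two models in which it fails. Let $\cD_0$ be the class of bounded sequences with $\|x_N\|_\infty\to0$.

\subsection{Analysis}

\begin{prop}\label{prop:product}
Suppose that the coordinates of $X$ are i.i.d.\ with a fixed subgaussian law. Then $(P_N)$ has a subsequence of finite type if and only if this law is Gaussian.
\end{prop}

It was shown in \cite{GJ25} that the Gaussian ODE can fail for product measures when the initialization is aligned with the coordinates. By Theorem~\ref{thm:main} and Proposition~\ref{prop:product}, such a failure cannot in general be repaired by tracking more statistics. On $\cD_0$, the central limit theorem gives \eqref{eq:class}, and the obstruction disappears. In the next model it does not.

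\begin{prop}\label{prop:vol}
Let $X_i=\sigma(i/N)g_i$, where the $g_i$ are i.i.d.\ standard Gaussians and $\sigma$ is an independent, uniformly bounded, continuous process on $[0,1]$ with $\E\sigma(t)^2=1$. Suppose that the kernel $\E[\sigma(t)^2\sigma(t')^2]$ has infinite rank. Then $\cD_0$ is an invariant class, and for some $p,K$ only a meagre set of losses in $\cL_{p,K}$ admits summary statistics on $\cD_0$.
\end{prop}

\part{Proofs}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:class}}\label{sec:proof-main}

In this section we assume Theorem~\ref{thm:structure}, which is proved in Section~\ref{sec:proof-structure}.

\subsection*{Notational remark}
Constants $C$ do not depend on $N$. Derivatives are measured in operator norm, and polynomials on Hilbert spaces are continuous. A family has rank at most $k$ exactly when all minors $\det(\partial_{v_i}f_j(x))_{0\le i,j\le k}$ vanish. Hence a rank bound passes to restrictions, and to limits in which directional derivatives converge. For polynomials, it also passes from an open set to the whole space. We use these facts without comment.

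\subsection{The limiting objects}
Fix $\cU$ and $\cD$. For Theorem~\ref{thm:main}(1), take $\cD$ to be all bounded sequences, and take $\cU$ to contain the given subsequence.

Let $H_*$ be the ultraproduct of the spaces $\R^{d+N}$. This is the Hilbert space of bounded sequences with inner product $\lim_\cU\ip{x_N}{x_N'}$, modulo sequences of norm zero. The $\cU$-limits of the joint laws of the variables $\ip{x_N}Y$ are consistent. By Kolmogorov's extension theorem, they define a linear process $Z$ on $H_*$. By \eqref{eq:subg}, it is subgaussian and all joint moments converge. Let $H'\subset H_*$ be the closure of $\cD$, and set $H=\R^d\oplus H'$.

Define the operator
\[
G_Nf=-\ip{\nabla\Phi_N}{\nabla f}+\frac\delta2\,\E\big[\nabla^2f(\nabla L,\nabla L)\big].
\]
Let $\ell\in\cL_{p,K}$. For unit directions $v_i=(a_i,W_i)$ we have
\[
|\partial_{v_1}\cdots\partial_{v_n}\nabla L|\le C\|\ell\|_{C^{n+1}}(1+|X|)\prod_{i\le n}(1+|W_iX|).
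\]
The same bound holds for $\partial_{v_1}\cdots\partial_{v_n}L$, without the factor $1+|X|$. By \eqref{eq:subg}, the variables $|W_iX|$ and $\sqrt\delta\,|X|$ have bounded moments of all orders. Induction on $j$ now gives two facts.
\begin{itemize}
\item The function $G_N^j\Phi_N$ and each of its derivatives are bounded uniformly in $\theta$ and $N$.
\item As a function of $\ell$, it is a sum of multilinear expressions of degrees $j+1,\dots,2j+1$. These and their $\theta$-derivatives are bounded, uniformly in $N$, by products of $C^n$ norms of their arguments. The part of degree $j+1$ is $(-D_{\Phi_N})^j\Phi_N$.
\end{itemize}
Thus $\psi_j^\ell=\lim_\cU G_N^j\Phi_N$ is a smooth function on $\R^p\times(H')^K$, and its derivatives are the limits of those of $G_N^j\Phi_N$.

\subsection{From summary statistics to a rank bound}

\begin{lem}\label{lem:rank}
If $\ell\in\cL_{p,K}$ admits $k$ summary statistics on $\cD$, then $(\psi_j^\ell)_{j\ge0}$ has rank at most $k$.
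\end{lem}

\begin{proof}
Suppose not. Then there are indices $j_0,\dots,j_k\le J$ and an affine map $\theta(s)$ from $\R^{k+1}$ to $\R^p\times\cD^K$ such that
\[
F(s)=\big(\psi^\ell_{j_i}(\theta(s))\big)_{i\le k}
\]
has the identity as its differential at $0$. Fix $\rho>0$ such that $|F(s)-F(0)-s|\le\rho/4$ for $|s|\le\rho$.

If $f$ has bounded third derivative, then Taylor's theorem gives
\[
\big|\E f(\theta_1)-f(\theta_0)-\delta G_Nf(\theta_0)\big|\le C\delta^3N^{3/2}=o(\delta).
\]
So the functions $b_j(t)=\E\, G_N^j\Phi_N(\theta_{\lfloor t/\delta\rfloor})$ satisfy $b_j(t)=b_j(0)+\int_0^tb_{j+1}+o(1)$. Iterating, we find that uniformly in $\theta_0$ and $t\le1$,
\begin{equation}\label{eq:taylor}
\E\,\Phi_N(\theta_{\lfloor t/\delta\rfloor})=\sum_{j\le J}\frac{t^j}{j!}\,G_N^j\Phi_N(\theta_0)+O(t^{J+1})+o(1).
\end{equation}

Let $\Lambda_\eta:\R^{J+1}\to\R^{k+1}$ be the linear map that takes the values at $0,\eta,\dots,J\eta$ of a polynomial of degree at most $J$ to its derivatives of orders $j_0,\dots,j_k$ at $0$. Start SGD from $\theta^N(s)$, and set
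\[
F_N(s)=\Lambda_\eta\big(\E\,\Phi_N(\theta_{\lfloor i\eta/\delta\rfloor})\big)_{i\le J}.
\]
This map is continuous in $s$. By \eqref{eq:taylor}, if $\eta$ is small then $|F_N-F|\le\rho/4$ on $\{|s|\le\rho\}$ for all $N$ in some set of $\cU$. The points $\bu_N(\theta^N(s))$, $|s|\le\rho$, lie in a compact set $E\subset\R^k$. We take $\eta$ small enough that the flow of $\bh$ from $E$ also exists beyond time $J\eta$.

Let $|z-F(0)|\le\rho/2$. For the $N$ above, the map $s\mapsto s+z-F_N(s)$ sends the ball of radius $\rho$ into itself. Brouwer's theorem gives $s_N$ with $F_N(s_N)=z$. Along a subsequence, $\bu_N(\theta^N(s_N))\to\bu_0\in E$. Since $\Phi_N$ is bounded, Definition~\ref{def:summary} yields
\[
z=\Lambda_\eta\big(\phi(\bu_{i\eta})\big)_{i\le J}.
\]
The right side is a Lipschitz function of $\bu_0\in E$. A Lipschitz image of a subset of $\R^k$ cannot contain a ball of $\R^{k+1}$, so this is a contradiction.
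\end{proof}

\subsection{From single losses to all gradient fields}

Lemma~\ref{lem:rank} concerns one gradient field at a time. The next lemma lets us combine different ones. It is in the spirit of the universal inputs of control theory \cite{Sus79}.

\begin{lem}\label{lem:control}
Let $\cM$ be a finite-dimensional space of polynomials on $H$. For a polynomial curve $t\mapsto\Psi_t\in\cM$, put
\[
T=\partial_t-D_{\Psi_t},\qquad O_t=2\partial_t\Psi_t-|\nabla\Psi_t|^2.
\]
Suppose that $(T^jO|_{t=0})_{j\ge0}$ has rank at most $k$ for every such curve. Then the family of all $D_{\Phi_1}\cdots D_{\Phi_j}\Phi_0$, with $\Phi_i\in\cM$, has rank at most $k$.
\end{lem}

\begin{proof}
Fix $x\in H$. Given a curve $\Psi$, let $\gamma_t$ be the flow of $\dot\gamma=-\nabla\Psi_t(\gamma)$. We only use curves for which this flow is defined near $x$ for $t\in[0,1]$. If $\Psi$ is polynomial, then $t\mapsto d(O_t\circ\gamma_t)(x)$ is real-analytic, and its $j$th derivative at $0$ is $d(T^jO|_{t=0})(x)$. It therefore takes its values in a space of dimension at most $k$.

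Now let $\Psi$ be piecewise constant. Fix distinct times $t_1,\dots,t_n\in[0,1]$ and functions $f_1,\dots,f_n\in\cM$. There are polynomial curves $\Psi^\epsilon$, uniformly bounded on $[0,1]$, such that as $\epsilon\to0$,
\[
\Psi^\epsilon\to\Psi\ \text{ in }L^1([0,1];\cM),\qquad 2\epsilon\,\partial_t\Psi^\epsilon_{t_i}\to f_i.
\]
Indeed, one first chooses smooth curves with these properties and then approximates them in $C^1$. By Gr\"onwall's inequality, the flows and their differentials converge. Hence
\[
\epsilon\, d(O^\epsilon_{t_i}\circ\gamma^\epsilon_{t_i})(x)\to d(f_i\circ\gamma_{t_i})(x),
\]
and these $n$ limits span a space of dimension at most $k$.

A piecewise constant curve can undo its own flow, by running through its values in reverse order with the opposite sign. Thus $\gamma_{t_1},\dots,\gamma_{t_n}$ can be any $n$ compositions of short-time gradient flows of elements of $\cM$. It follows that the differentials at $x$ of all the functions
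\[
\Phi_0\circ e^{s_j\nabla\Phi_j}\circ\dots\circ e^{s_1\nabla\Phi_1},
\]
with $s_1,\dots,s_j$ small, lie in one space of dimension at most $k$. Apply $\partial_{s_1}\cdots\partial_{s_j}$ at $s=0$ to conclude.
\end{proof}

\begin{lem}\label{lem:hyp}
Under the hypothesis of Theorem~\ref{thm:class}, the process $Z$ on $H$ satisfies the hypothesis of Theorem~\ref{thm:structure}.
\end{lem}

\begin{proof}
Fix $p$ and $K$. Let $\cL^{(k)}$ be the set of $\ell\in\cL_{p,K}$ for which $(\psi_j^\ell)_j$ has rank at most $k$. It is defined by the vanishing of minors, which are continuous in $\ell$ and polynomial along lines in $\cL_{p,K}$. By Lemma~\ref{lem:rank}, $\bigcup_k\cL^{(k)}$ is non-meagre. So one of the closed sets $\cL^{(k)}$ has an interior point, and it is then all of $\cL_{p,K}$.

Replace $\ell$ by $\epsilon\ell$, divide $\psi_j^{\epsilon\ell}$ by $\epsilon^{j+1}$, and let $\epsilon\to0$. We find that $(\lim_\cU D_{\Phi_N}^j\Phi_N)_j$ has rank at most $k$. This extends to polynomial $\ell$. To see this, multiply $\ell$ by a smooth cutoff at distance $R$. By \eqref{eq:subg}, each derivative of $\Phi_N$ then converges as $R\to\infty$, uniformly on balls and in $N$.

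For polynomial $\ell$, put $\Phi=\lim_\cU\Phi_N$. By invariance of $\cD$, the sequence $\nabla\Phi_N$ defines an element of $\R^p\times(H')^K$, and this element is the gradient of $\Phi$ on that space. Hence $\lim_\cU D_{\Phi_N}^j\Phi_N=D_\Phi^j\Phi$. In summary, $(D^j_\Phi\Phi)_j$ has rank at most $k=k(p,K)$ for every polynomial loss.

Take $K=n+1$ and $p=1+Kd$, and use $Kd$ coordinates of $a$ as weights on the label. The limiting parameter space is then $\R\times H^{n+1}$. Given a polynomial $\varphi$, let
\[
\Psi(t,x,w)=\E\,\varphi\big(t,Z(x),Z(w_1),\dots,Z(w_n)\big).
\]
For $R>0$, the function $\Phi(a_0,x,w')=-Ra_0+\Psi(a_0/R,x,w'/R)$ comes from a polynomial loss. In the coordinates $t=a_0/R$ and $w=w'/R$,
\begin{align*}
-D_\Phi&=(1-R^{-2}\partial_t\Psi)\,\partial_t-\ip{\nabla_x\Psi}{\nabla_x}-R^{-2}\ip{\nabla_w\Psi}{\nabla_w},\\
-D_\Phi\Phi&=-R^2+2\partial_t\Psi-|\nabla_x\Psi|^2-R^{-2}\big((\partial_t\Psi)^2+|\nabla_w\Psi|^2\big).
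\end{align*}
Discard the constant $-R^2$ and let $R\to\infty$. In the limit, $t$ is a clock and $w$ is frozen. We obtain that, for each $w$, the functions $T^jO|_{t=0}$ of $x$ have rank at most $k$. Every polynomial curve in a finite-dimensional subspace of $\cM_w$ arises from some $\varphi$. By Lemma~\ref{lem:control}, $\cF_w$ has rank at most $k$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Apply Theorem~\ref{thm:structure} with $\R^d\subset H_0$. Let $y_*$ be the vector of values of $Z$ on the standard basis of $\R^d$. Let the sequences $\mu_j$ represent an orthonormal basis of $H_0\cap H'$, and put $\xi_j=Z(\mu_j)$.

Each $\varphi_\alpha$ is a polynomial in finitely many variables $Z(w)$. Let $\varphi_{\alpha,N}$ be the same polynomial in the variables $\ip{w_N}Y$. With $\Pi_N=\sum_j\mu_j\mu_j^T$, the matrices
\[
(I-\Pi_N)\,\E[\varphi_{\alpha,N}XX^T]\,(I-\Pi_N)
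\]
are bounded by \eqref{eq:subg}, and they represent the quadratic form of $B_\alpha$ on $H'$. Now \eqref{eq:class} is the conclusion of Theorem~\ref{thm:structure} at the vector $(\tau,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Here $H'$ is the full ultraproduct of the spaces $\R^N$. A bounded sequence of matrices acts as zero on $H'$ exactly when its operator norm tends to zero along $\cU$. In this proof, $o(1)$ refers to that convergence.

Let $\bA$ be the unital algebra generated by the $B_\alpha$ on $H'$. We must realize it by exact matrix algebras, and we do so by an averaging argument of the kind used in \cite{Kaz82}. Being finite-dimensional and self-adjoint, $\bA$ is a direct sum of full matrix algebras over $\R$, $\mathbb C$ or $\mathbb H$. It is therefore spanned by a finite group $\Gamma$ of orthogonal operators: in each block, take the monomial matrices whose non-zero entries are the standard units, up to sign. Each $\gamma\in\Gamma$ is a polynomial in the $B_\alpha$, so it is represented by matrices $\gamma_N$. These are orthogonal and obey the group law, up to $o(1)$.

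Define $S:\R^N\to(\R^N)^\Gamma$ by $Sx=|\Gamma|^{-1/2}(\gamma_Nx)_{\gamma\in\Gamma}$, and let $\lambda$ be the right regular representation of $\Gamma$ on $(\R^N)^\Gamma$. Then
\[
S^TS=I+o(1),\qquad \lambda(\gamma)S=S\gamma_N+o(1).
\]
Average $\lambda(\gamma)SS^T\lambda(\gamma)^T$ over $\Gamma$, and let $\Pi'$ be the spectral projection of this average on $(1/2,\infty)$. Then $\Pi'$ commutes with $\lambda$, equals $SS^T+o(1)$, and has rank $N$ for all $N$ in a set of $\cU$. The polar part $U$ of $\Pi'S$ is then an isometry onto the range of $\Pi'$, and $U=S+o(1)$. So $U^T\lambda(\gamma)U=\gamma_N+o(1)$ is an exact orthogonal representation of $\Gamma$ on $\R^N$.

Let $\bA_N$ be the span of this representation. It is a unital algebra of dimension at most $|\Gamma|$, it is closed under transposition, and it contains symmetric representatives $B_{\alpha,N}$ of the $B_\alpha$. Let $Q_N$ be the Gaussian mixture with label $y_*$, mean $\sum_j\xi_j\mu_j$, and covariance the positive part
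\[
\Big(\sum_\alpha V_\alpha B_{\alpha,N}\Big)_+\in\bA_N.
\]
Its complexity is bounded. Since $\Sigma\succeq0$ and $V$ is bounded, taking the positive part changes the matrix by $o(1)$, uniformly on the support of $V$. By \eqref{eq:class}, for every sequence of unit vectors $v_N$, the laws of $\ip{v_N}Y$ under $P_N$ and $Q_N$ have the same $\cU$-limit. Choosing $v_N$ to maximize their distance shows that the supremum in Definition~\ref{def:type} tends to zero along $\cU$. It therefore does so along a subsequence of the given one.
\end{proof}

\subsection{Sufficiency}\label{sec:suff}

We use the following special case of \cite[Theorem 2.3]{BGJ}. Suppose that, uniformly on preimages of compact sets under $\bu_N$:
\begin{itemize}
\item $\nabla\Phi_N$ and the first three derivatives of $\bu_N$ are bounded;
\item $\E|\nabla L|^8=O(\delta^{-4})$, and $\E\ip{\nabla L}{\nabla u}^4=O(1)$ for each coordinate $u$ of $\bu_N$;
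\item $G_N\bu_N=\bh(\bu_N)+o(1)$ for a locally Lipschitz $\bh$.
\end{itemize}
Then $\bu_N$ is asymptotically closable with zero volatility. If $\bu_N(\theta_0)$ converges, then $\bu_N(\theta_{\lfloor t/\delta\rfloor})$ converges to the solution of $d\bu_t=\bh(\bu_t)dt$, up to its explosion time.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take the $\mu_i$ to be orthonormal. Take $(A_\alpha)$ to be an Auerbach basis of $\bA_N$ for the operator norm, so that the basis elements and the coordinate functionals all have norm one. Under $Q_N$, write $m=\sum\xi_i\mu_i$ and $\Sigma=\sum V_\alpha A_\alpha$.

Pass to a subsequence along which the dimensions are constant and the following converge: the coordinates of $I$, $A_\alpha^T$, $A_\alpha A_\beta$ and $A_\alpha\mu_i$ in these bases, the numbers $\tr(A_\alpha)/N$, and the law of $(y,\xi,V)$. This choice does not involve the loss. Since $I\in\bA_N$, bounded overlaps imply bounded $\theta$. The first two conditions above then follow from \eqref{eq:subg}.

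Let $F$ be tempered, and let $\widetilde W$ have any fixed number of rows. Uniformly over bounded $(a,\widetilde W)$,
\begin{equation}\label{eq:PQ}
\E_{P_N}F(a,y,\widetilde WX)=\E_{Q_N}F(a,y,\widetilde WX)+o(1).
\end{equation}
Indeed, along any bounded sequence of parameters, the two laws of $(y,\widetilde WX)$ are tight and have bounded moments. They have the same subsequential limits by the Cram\'er--Wold theorem.

Write $\tilde m_i=\widetilde W\mu_i$ and $\tilde R_\alpha=\widetilde WA_\alpha\widetilde W^T$. The expectation under $Q_N$ equals
\begin{equation}\label{eq:Qform}
\E\, F\Big(a,\,y,\,\sum_i\xi_i\tilde m_i+\Big(\sum_\alpha V_\alpha\tilde R_\alpha\Big)^{1/2}g\Big).
\end{equation}
Extend this to all values of $(a,\tilde m,\tilde R)$, by replacing the covariance with the positive part of its symmetric part. By Gaussian interpolation, \eqref{eq:Qform} is locally Lipschitz in these variables, uniformly in $N$. It converges locally uniformly, because the law of $(y,\xi,V)$ converges with bounded moments. In particular, $\Phi_N=\phi(\bu_N)+o(1)$ for a locally Lipschitz $\phi$.

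Let $r=-\nabla_z\ell(a,y,z)$ at $z=WX$. Then $G_Na=-\E\nabla_a\ell$, $G_N(W\mu_i)=\E[r\ip{\mu_i}X]$, and
\[
G_N(WA_\alpha W^T)=\E\big[r(WA_\alpha^TX)^T+(WA_\alpha X)r^T\big]+\delta\,\E\big[rr^T\ip{A_\alpha X}X\big].
\]
To handle the last term, let $\zeta\sim\cN(0,I/N)$ be independent of the data. Then
\[
\delta\ip{A_\alpha X}X=N\delta\;\E_\zeta\big[(\zeta^TX)(\zeta^TA_\alpha X)\big].
\]
So each drift is an average over $\zeta$ of terms as in \eqref{eq:PQ}, where $\widetilde W$ has the rows of $W$, $WA_\alpha$, $WA_\alpha^T$, $\mu_i^T$, $\zeta^T$ and $\zeta^TA_\alpha$.

For bounded $A$ and $v$, we have $\ip{A\zeta}\zeta-\tr(A)/N\to0$ and $\ip v\zeta\to0$ in probability. Hence the overlaps of $\widetilde W$ are within $o(1)$, in probability, of a fixed affine function of the overlaps of $W$. Since $|\zeta|$ has bounded moments, we conclude that $G_N\bu_N=\bh(\bu_N)+o(1)$ for a locally Lipschitz $\bh$.
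\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:proof-structure}

\subsection{Three consequences of finite rank}

Call a collection of polynomials $(t_i)$ on a vector space \emph{independent} if any finitely many of them have linearly independent differentials at some point. Below we treat quadratic forms of infinite rank as independent variables, an idea familiar from the work on Stillman's conjecture \cite{ESS19}.

\begin{lem}\label{lem:variables}
Let $(t_i)$ be independent, and let $\cF$ be a family of polynomials in the $t_i$. If $\cF$ has finite rank, then only finitely many of the $t_i$ occur in $\cF$.
\end{lem}

\begin{proof}
Choose independent $f_1,\dots,f_k\in\cF$ with $k$ maximal, and let $I_0$ index the variables that occur in them. Given $f\in\cF$, let $I_1\supset I_0$ be a finite set that also indexes the variables of $f$. A product of non-zero polynomials is non-zero. So there is a point where both $(df_j)_{j\le k}$ and $(dt_i)_{i\in I_1}$ are linearly independent.

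This remains true near that point, within a finite-dimensional subspace on which $(t_i)_{i\in I_1}$ is a submersion there. At all such points $df\in\spn(df_j)$, so $\partial f/\partial t_i=0$ for $i\in I_1\setminus I_0$. This holds on an open set of values of $(t_i)_{i\in I_1}$, and hence identically.
\end{proof}

\begin{lem}\label{lem:bounded}
Let $E$ be a linear space of bounded random variables. If the moments $m_j(V)=\E V^j$, $j\ge1$, form a family of finite rank on $E$, then $E$ is finite-dimensional.
\end{lem}

\begin{proof}
Let the maximal rank $k$ be attained at $V_0$ by $m=(m_{j_1},\dots,m_{j_k})$. Choose a $k$-dimensional subspace $E_0\subset E$ on which $dm(V_0)$ is invertible. Put $q=\max(2,j_1,\dots,j_k)$, so that $m$ is smooth on $L^q$. By the implicit function theorem, there are $\epsilon>0$ and a bounded smooth map $e:\{\|V\|_q<\epsilon\}\to E_0$ such that
\[
e(0)=0,\qquad m\big(V_0+V+e(V)\big)=m(V_0),
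\]
and $dm$ is invertible on $E_0$ at all these points.

Let $V\in E$ with $\|V\|_q<\epsilon$. The path $V_0+tV+e(tV)$, $0\le t\le1$, lies in $E$. By maximality of $k$, every $dm_j$ is a combination of $dm_{j_1},\dots,dm_{j_k}$ along this path. So all moments are constant on the path, and therefore so is the supremum norm. Consequently
\[
\|V\|_\infty\le2\|V_0\|_\infty+\|e(V)\|_\infty\le C.
\]
By homogeneity and interpolation, $\|V\|_\infty\le C\|V\|_2$ on $E$.

We finish with Grothendieck's argument \cite{Gro54}. Let $V_1,\dots,V_n\in E$ be orthonormal. Applying the last bound to a countable dense set of their linear combinations gives $\sum_iV_i^2\le C^2$ almost surely. Taking expectations gives $n\le C^2$.
\end{proof}

Let $\cP$ be the algebra of polynomials in the variables $Z(x)$, $x\in H$. For $\varphi\in\cP$, define a bounded self-adjoint operator $A_\varphi$ by
\[
\ip{A_\varphi x}{x'}=\E[\varphi\,Z(x)Z(x')].
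\]
The next proof uses the fact that pairing the gradients of two quadratic forms gives their Jordan product, as in \cite{MR20}. Its first step is a standard argument for locally dependent operators, compare \cite{Ami65}.

\begin{lem}\label{lem:algebra}
Under the hypothesis of Theorem~\ref{thm:structure}, any finitely many of the operators $A_\varphi$ generate a finite-dimensional algebra.
\end{lem}

\begin{proof}
Call them $A_1,\dots,A_n$, and choose $w$ so that their quadratic forms lie in $\cM_w$. Let $\cJ$ be the smallest linear space which contains the $A_i$ and is stable under the maps $S\mapsto A_iS+SA_i$. The quadratic forms of elements of $\cJ$ lie in $\cF_w$. Hence $\dim\cJ x$ is bounded, and we fix an $x$ that maximizes it.

Let $S\in\cJ$ with $Sx=0$. Then $Sx'\in\cJ x$ for every $x'$, since otherwise $\cJ(x+\epsilon x')$ would have larger dimension for small $\epsilon$. Self-adjoint operators with range in $\cJ x$ form a finite-dimensional space. So $\cJ$ is finite-dimensional. We add $I$ to $\cJ$, which preserves its stability.

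Let $\fg$ be the Lie algebra generated by the $A_i$. It acts on $\cJ$ by $S\mapsto bS+Sb^*$, $b\in\fg$. If $b$ acts as zero, then taking $S=I$ gives $b^*=-b$. Taking $S=A_i$ then shows that $b$ is central in $\fg$. Thus the centre has finite codimension, and so $[\fg,\fg]$ is finite-dimensional. Hence so is $\fg=\spn(A_i)+[\fg,\fg]$.

Call an operator \emph{algebraic} if it is annihilated by a non-zero polynomial. Each $A_i$ is algebraic, because its powers lie in $\cJ$. The span of the algebraic elements of $\fg$ is stable under conjugation by $e^{tb}$ for $b\in\fg$. It is therefore an ideal containing the $A_i$, and so it equals $\fg$. Take a basis $b_1,\dots,b_l$ of $\fg$ consisting of algebraic elements. Using the commutation relations to reorder products, we see that the associative algebra is spanned by the monomials $b_1^{i_1}\cdots b_l^{i_l}$. Finitely many of these suffice.
\end{proof}

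\subsection{Weakly null sequences}

From now on we assume the hypothesis of Theorem~\ref{thm:structure}. In particular, the moments
\[
M_j(x)=\E Z(x)^j
\]
have rank at most some $k$.

Every tight sequence of real random variables has a stably convergent subsequence \cite{HL15}. For a bounded sequence $(e_n)$ in $H$, this gives a subsequence and a random probability measure $\nu$ such that
\begin{equation}\label{eq:stable}
\E\big[\zeta f(Z(e_n))\big]\to\E\Big[\zeta\int f\,d\nu\Big]
\end{equation}
for all $\zeta\in L^2(\Omega)$ and all bounded continuous $f$. By subgaussianity, this extends to continuous $f$ of exponential growth. Studying a space of random variables through these limits is an idea of Aldous \cite{Ald81}.

\begin{lem}\label{lem:gauss}
If $e_n\to0$ weakly and \eqref{eq:stable} holds, then $\nu=\cN(0,V)$ for a bounded random variable $V\ge0$. The set $\cV$ of all variables $V$ that arise in this way spans a finite-dimensional space.
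\end{lem}

\begin{proof}
Consider $x=\sum_{i\le l}t_ie_{n_i}$, and let $n_l,\dots,n_1$ tend to infinity one after the other. By \eqref{eq:stable}, the moments and exponential moments of $Z(x)$ converge to those of $\sum_it_iz_i$, where the $z_i$ are i.i.d.\ with law $\nu$, conditionally on $\nu$.

Let $\kappa_j$ be the cumulants of $\nu$, and put $p_j=\sum_it_i^j$. The conditional cumulants of $\sum_it_iz_i$ are $\kappa_jp_j$. Hence the limit of $M_j(x)$ is
\[
\overline M_j(p)=\E\,\mathsf B_j(\kappa_1p_1,\dots,\kappa_jp_j),
\]
where $\mathsf B_j$ is the complete Bell polynomial. As functions of $t\in\R^l$, these limits have rank at most $k$. The map $t\mapsto(p_1,\dots,p_l)$ is a local diffeomorphism where the $t_i$ are distinct, and $l$ is arbitrary. So the $\overline M_j$ have rank at most $k$ as polynomials in free variables $p_1,p_2,\dots$.

By Lemma~\ref{lem:variables}, only finitely many $p_j$ occur. The coefficient of $p_j^2$ in $\overline M_{2j}$ is a positive multiple of $\E\kappa_j^2$. Therefore $\kappa_j=0$ almost surely for all large $j$. The function $\Lambda(t)=\log\int e^{tz}\nu(dz)$ is real-analytic on $\R$, and so it is a polynomial.

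One could now appeal to Marcinkiewicz's theorem \cite{Mar39}, but a direct argument also gives boundedness. Take all $t_i$ equal to $t$. Since $e_n\to0$ weakly, the cross terms in $|x|^2$ vanish in the iterated limit. Using $\E e^{Z(x)}\le2e^{C|x|^2}$, we get
\[
\E\, e^{l\Lambda(t)}\le2e^{Clt^2}\qquad\text{for every }l.
\]
Hence, almost surely, $\Lambda(t)\le Ct^2$ for all $t$. A convex polynomial with this bound and with $\Lambda(0)=0$ equals $Vt^2/2$, where $0\le V\le2C$.

For the second claim, let $V_1,\dots,V_l\in\cV$ come from sequences $e^1,\dots,e^l$. The iterated limit of $M_{2j}(\sum_it_ie^i_{n_i})$ is
\[
(2j-1)!!\;\E\Big(\sum_it_i^2V_i\Big)^j.
\]
So the functions $\tau\mapsto\E(\sum_i\tau_iV_i)^j$ have rank at most $k$ on the positive orthant, and thus on $\R^l$. Lemma~\ref{lem:bounded} now applies to $\spn\cV$.
\end{proof}

Fix a basis $V_1,\dots,V_s\in\cV$ of this span, and let $e^1,\dots,e^s$ be corresponding sequences. Each $V_\alpha$ is the weak $L^2$ limit of $Z(e^\alpha_n)^2$, so it lies in the closure of $\cP$. We can therefore choose $\varphi_\alpha\in\cP$ with $\E[\varphi_\alpha V_\beta]=\mathbf 1_{\alpha=\beta}$. Put
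\[
A_\alpha=A_{\varphi_\alpha},\qquad q_\alpha(x)=\ip{A_\alpha x}x.
\]
Then
\begin{equation}\label{eq:dual}
\lim_nq_\alpha(e_n^\beta)=\mathbf 1_{\alpha=\beta}.
\end{equation}

\subsection{The moments are polynomials in overlaps}

Let $\cB$ be the algebra generated by $q_1,\dots,q_s$ and the continuous linear forms on $H$. The $q_\alpha$, together with a Hamel basis of the linear forms, are independent. To check this, fix linearly independent vectors $v_1,\dots,v_l$, and take $x=\sum_\beta e^\beta_{n_\beta}$ with $1\ll n_1\ll\dots\ll n_s$. By \eqref{eq:dual} and weak convergence,
\[
\ip{A_\alpha x}{e^\beta_{n_\beta}}=\mathbf 1_{\alpha=\beta}+o(1),\qquad\ip{v_i}{e^\beta_{n_\beta}}=o(1).
\]
So the bounded vectors $A_\alpha x$ and $v_i$ are linearly independent.

Let $\cS_r$ be the set of operators of the form $\sum_\alpha c_\alpha A_\alpha+S$, where $S$ has rank at most $r$. For $A\in\cS_r$, \eqref{eq:dual} gives
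\begin{equation}\label{eq:coef}
c_\alpha=\lim_n\ip{Ae_n^\alpha}{e^\alpha_n},
\end{equation}
so that $|c_\alpha|\le C\|A\|_{\op}$. A bound on the rank of an operator passes to weak limits. It follows that $\cS_r$ is closed under weak limits of bounded sequences.

\begin{lem}\label{lem:hess}
For each $j$ there is an $r$ such that $\nabla^2M_j(x)\in\cS_r$ for all $x\in H$.
\end{lem}

\begin{proof}
We may assume $j\ge2$. Then $\nabla^2M_j(x)=j(j-1)A_\varphi$ with $\varphi=Z(x)^{j-2}$. The variable
\[
\tilde\varphi=\varphi-\sum_\alpha\E[\varphi V_\alpha]\,\varphi_\alpha
\]
lies in $\cP$ and is orthogonal to $\cV$. Put $S(x)=A_{\tilde\varphi}$.

By Lemma~\ref{lem:gauss}, every weakly null sequence has a subsequence along which $\ip{S(x)e_n}{e_n}\to\E[\tilde\varphi V]=0$. So the self-adjoint operator $S(x)$ is compact. It is also algebraic, by Lemma~\ref{lem:algebra}. Hence it has finite rank.

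The map $x\mapsto S(x)$ is polynomial. By Baire's theorem, one of the closed sets $\{x:\operatorname{rank}S(x)\le r\}$ has an interior point, and this set is then all of $H$.
\end{proof}

\begin{lem}\label{lem:integrate}
Let $f$ be a homogeneous polynomial on $H$. If for some $r$ we have $\nabla^2f(x)\in\cS_r$ for all $x$, then $f\in\cB$.
\end{lem}

\begin{proof}
We use induction on the degree $j$. The cases $j\le1$ are trivial. For $v\in H$, both $\partial_vf$ and $\partial_v^2f$ are linear combinations of the translates $f(\cdot+iv)$, $0\le i\le j$. Their Hessians therefore lie in $\cS_{(j+1)r}$. In particular, $\partial_vf\in\cB$ by induction.

Write $\nabla^2f(x)=2\sum_\alpha c_\alpha(x)A_\alpha+S(x)$, where $S(x)$ has rank at most $r$. By \eqref{eq:coef},
\[
2c_\alpha(x)=\lim_n\partial^2_{e^\alpha_n}f(x).
\]
This is a pointwise limit of uniformly bounded homogeneous polynomials of degree $j-2$. So $c_\alpha$ is such a polynomial, and by polarization the Hessians converge weakly. Thus the Hessians of $c_\alpha$ lie in $\cS_{(j+1)r}$, and $c_\alpha\in\cB$ by induction.

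Consider the vector field
\[
F(x)=\nabla f(x)-2\sum_\alpha c_\alpha(x)A_\alpha x.
\]
Its components $\ip Fv$, $v\in H$, lie in $\cB$. Its differential is $S(x)-2\sum_\alpha A_\alpha x\otimes\nabla c_\alpha(x)$, so the components form a family of rank at most $r+s$. By Lemma~\ref{lem:variables}, they involve only finitely many generators of $\cB$. They are homogeneous of degree $j-1$, so they span a finite-dimensional space. Hence $F(x)=\sum_{i\le l}f_i(x)v_i$ for some $f_i\in\cB$ and $v_i\in H$. Euler's identity now gives
\[
jf(x)=\ip{\nabla f(x)}x=\sum_{i\le l}f_i(x)\ip{v_i}x+2\sum_\alpha c_\alpha(x)q_\alpha(x),
\]
which belongs to $\cB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Lemmas~\ref{lem:hess} and~\ref{lem:integrate}, every $M_j$ lies in $\cB$. By Lemma~\ref{lem:variables}, only finitely many linear forms occur in all of them together. Subgaussian laws are determined by their moments. So there is a finite-dimensional subspace $H_0$, with projection $\Pi$, such that
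\begin{equation}\label{eq:depends}
\text{the law of $Z(x)$ depends only on }\ \Pi x\ \text{ and }\ q_1(x),\dots,q_s(x).
\end{equation}

Let $\bA$ be the unital algebra generated by $A_1,\dots,A_s$. It is self-adjoint, and it is finite-dimensional by Lemma~\ref{lem:algebra}. Thus $H$ is an orthogonal sum of finite-dimensional irreducible $\bA$-modules, of finitely many types. Enlarge $H_0$, keeping it finite-dimensional, so that it is $\bA$-invariant and contains both the given finite set and every isotypic component of finite dimension. Then \eqref{eq:depends} still holds, and every irreducible module that occurs in $H_0^\perp$ occurs there infinitely often. Put $B_\alpha=A_\alpha(I-\Pi)$. Since $\Pi$ commutes with $\bA$, these operators satisfy (2) and have the stated form.

Let $x=x_0+x_1$ with $x_0\in H_0$ and $x_1\perp H_0$. The finite-dimensional module $\bA x_1$ has infinitely many mutually orthogonal isometric copies in $H_0^\perp$. Let $e_n$ be the image of $x_1$ in the $n$th copy. Then $e_n\to0$ weakly, and $q_\alpha(e_n)=q_\alpha(x_1)$. Since $H_0$ is invariant, $q_\alpha(x_0+e_n)=q_\alpha(x)$. By \eqref{eq:depends}, $Z(x_0)+Z(e_n)$ has the law of $Z(x)$ for every $n$.

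Pass to a subsequence along which \eqref{eq:stable} holds, with $\nu=\cN(0,V)$. Then $\E[\varphi_\alpha V]=\lim_nq_\alpha(e_n)=q_\alpha(x_1)$. Expanding $V$ in the basis $(V_\alpha)$ gives
\[
V=\sum_\alpha q_\alpha(x_1)V_\alpha=\ip{\Sigma x}x.
\]
Applying \eqref{eq:stable} once more, we obtain
\[
\E\, e^{iZ(x)}=\lim_n\E\big[e^{iZ(x_0)}e^{iZ(e_n)}\big]=\E\exp\big(iZ(\Pi x)-\tfrac12\ip{\Sigma x}x\big).
\]
Finally, $\ip{\Sigma x}x=V\ge0$ almost surely for each $x$. The vectors $(\ip{B_\alpha x}x)_\alpha$ range over a separable subset of $\R^s$, so $\Sigma\succeq0$ almost surely.
\end{proof}

\section{Proofs for the examples}\label{sec:proof-examples}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Suppose that such an algebra exists, and add $I$ to it. Replace each $\Sigma_y$ by the positive part of a nearby symmetric element of the algebra. This gives the required $Q_N$.

Conversely, suppose that the model is of finite type. Let $E_N$ be an $\bA_N$-invariant subspace of bounded dimension which contains the $m_y$ and the means of $Q_N$. Let $\bA_N'$ be the sum of $\bA_N$ and the space of matrices supported on $E_N$. This is an algebra of bounded dimension, closed under transposition.

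Let $\chi$ be a smooth bump function which equals one at a given label value and zero at the others. By \eqref{eq:PQ},
\[
\big\|\E_{P_N}[\chi(y)XX^T]-\E_{Q_N}[\chi(y)XX^T]\big\|_{\op}\to0.
\]
The second matrix lies in $\bA_N'$. The first is a fixed positive multiple of $\Sigma_y+m_ym_y^T$ for that label value, and $m_ym_y^T\in\bA_N'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
The Gaussian case is clear. Suppose that a subsequence is of finite type, and take bases as in Section~\ref{sec:suff}. Given $\epsilon>0$, there is a set of at least $c_\epsilon N$ indices $i$ on which each diagonal entry $(A_\alpha)_{ii}$ varies by at most $\epsilon$. We have $\sum_{i,j}(A_\alpha)_{ij}^2\le N$ and $|\mu_l|=1$. So this set contains indices $i\ne j$ for which all of $(A_\alpha)_{ij}$, $(A_\alpha)_{ji}$, $(\mu_l)_i$ and $(\mu_l)_j$ are $o(1)$.

Let $\epsilon\to0$ slowly. Under $Q_N$, the law of $(X_i,X_j)$ is then within $o(1)$ of a rotation invariant law. Under $P_N$, it is a fixed product measure. This product measure is therefore rotation invariant, and so it is Gaussian by Maxwell's theorem.
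\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
Given $\sigma$ and the other coordinates, $X_i$ is centered. So $\E[\varphi X_i]$ is unchanged if we subtract from $\varphi=\varphi(\ip{x^1}X,\dots,\ip{x^n}X)$ its value at $X_i=0$. This gives $|\E[\varphi X_i]|\le C\max_l|x^l_i|$. Hence $\cD_0$ is invariant.

If the second claim fails, then \eqref{eq:class} holds on $\cD_0$, with $s$ matrices $B_\alpha$, say. Fix $t_1,\dots,t_n\in[0,1]$. For each $j$, let $x^j$ and $\tilde x^j$ be unit vectors supported on the $\lceil\sqrt N\rceil$ indices nearest to $t_jN$, with entries of equal size and independent random signs. The quantities
\[
\ip{\mu_i}{x^j},\qquad\ip{\mu_i}{\tilde x^l},\qquad\ip{x^j}{\tilde x^l},\qquad\ip{B_\alpha x^j}{\tilde x^l}
\]
have second moments $O(N^{-1/2})$. We fix signs for which they are all $o(1)$.

We compute $\lim_\cU\E[\ip{x^j}X^2\ip{\tilde x^l}X^2]$ in two ways: by conditioning on $\sigma$, and by applying \eqref{eq:class} on the span of $x^j$ and $\tilde x^l$. This gives
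\[
\E[\sigma(t_j)^2\sigma(t_l)^2]=\sum_{\alpha,\beta\le s}\E[V_\alpha V_\beta]\,\lim_\cU\ip{B_\alpha x^j}{x^j}\,\lim_\cU\ip{B_\beta\tilde x^l}{\tilde x^l}.
\]
The right side is a matrix of rank at most $s$, for every $n$. This contradicts the assumption on the kernel.
\end{proof}

\end{document}
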